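# A Short Proof of Linear Convergence for the Hybrid Modified Accelerated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof that the HmodADS method of Petrović, Vučetić and Jovanović Spasojević converges linearly on twice continuously differentiable, uniformly convex functions, provided that the new iterate satisfies the exit inequality of the line search. The original proof uses this inequality too. It holds automatically when Backtracking tests the step that is actually taken. When Backtracking follows either fixed direction of the original proof, it must be assumed: otherwise the method can diverge on $x^2/2$. One argument covers all three cases, with an explicit rate and no global upper bound on the Hessian.

**Keywords:** gradient descent; Backtracking; accelerated gradient methods; uniform convexity; linear convergence

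**MSC:** 90C25; 90C30; 65K05

## 1. Accelerated Gradient Schemes and Their Analysis

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where, throughout the paper, $f$ is twice continuously differentiable and uniformly convex. That is, for some $m>0$,

$$\nabla^2 f(x)\succeq mI\quad\text{for all }x\in\mathbb R^n. \tag{2}$$

We write $g=\nabla f$ and $g_k=g(x_k)$.

Stanimirović and Miladinović [2] replaced the Hessian in Newton's method by a scalar $\gamma_k$, obtaining the scheme $x_{k+1}=x_k-t_k\gamma_k^{-1}g_k$. Variants with two directions [3] and two step sizes [4] followed, and were merged into the modADS method [5]. Applying Khan's hybrid process [6] to modADS, the authors of [1] arrived at the HmodADS iteration

$$x_{k+1}=x_k-\alpha\,(t_k\gamma_k^{-1}+t_k^2)\,g_k,\qquad \alpha\in(1,2). \tag{3}$$

Their main result, [1, Theorem 1], states that $x_k$ converges at least linearly to the minimizer and that $\|g_k\|\to0$. Its proof imports Lipschitz and convexity estimates and a lower bound on $t_k$. It then treats two directions, each with the cases $t_k<1$ and $t_k=1$, proves convergence, and finally examines the rate in two further cases.

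Another route is to regard (3) as a search along a parabola in $t$. Donnini, Lapucci and Mansueto [7, Propositions 6 and 7] bound $t_k$ from below for such searches by estimating the smoothness of $f$ along the curve. They require a globally Lipschitz gradient and bounds on the directions, which here amount to two-sided bounds on $\gamma_k$.

The present proof does not estimate $t_k$. All trial points lie on the ray $x_k-pg_k$, so we follow the length $p$ instead. One reduction of $t$ multiplies this length by a factor of at least $\beta^2$, where $\beta$ is the Backtracking parameter, whatever $\gamma_k$ may be. This one observation replaces the case analysis of [1] and the curve estimates of [7].

The other two ingredients are classical: short steps pass Armijo's test [8], and the squared gradient norm dominates the optimality gap [9]. We combine them as Boyd and Vandenberghe do for plain gradient descent [10, Section 9.3.1]. Their theorem concerns the trial lengths $1,\beta,\beta^2,\dots$ and does not cover (3). We do not shorten that textbook argument; we show that HmodADS needs essentially nothing beyond it. Both ingredients are proved below.

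## 2. The Hybrid Iteration and Its Backtracking Procedure

Fix $\alpha\in(1,2)$, $\sigma\in(0,\tfrac12)$ and $\beta\in(0,1)$. Write (3) as

$$x_{k+1}=x_k-s_k(t_k)\,g_k,\qquad s_k(t)=\alpha\,(t\gamma_k^{-1}+t^2). \tag{4}$$

If $g_k=0$, the method stops and we regard the sequence as constant from then on. The acceleration parameter of [1] is given by $\gamma_0=1$ and

$$\gamma_{k+1}=2\,\frac{f(x_{k+1})-f(x_k)+s_k(t_k)\|g_k\|^2}{s_k(t_k)^2\,\|g_k\|^2}=\frac{g_k^T\nabla^2f(\xi_k)\,g_k}{\|g_k\|^2}. \tag{5}$$

The second equality is Taylor's formula, with $\xi_k$ on the segment $[x_k,x_{k+1}]$. In particular, every $\gamma_k$ is positive, so the provision in [1] for resetting a negative value is never invoked.

Call a length $p>0$ *acceptable* at $x_k$ if it passes Armijo's test

$$f(x_k-pg_k)\le f(x_k)-\sigma p\,\|g_k\|^2. \tag{6}$$

Backtracking assigns a trial length $p_k(t)$ to each $t$ and proceeds as follows:

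1. Set $t=1$;
2. While $p_k(t)$ is not acceptable, replace $t$ by $\beta t$;
3. Return $t_k=t$.

The list of algorithmic steps in [1] calls Backtracking without naming a direction. We therefore treat three rules:

- **(A)** $p_k(t)=s_k(t)$, which tests the step that (4) takes;
- **(B)** $p_k(t)=\alpha\gamma_k^{-1}t$, the search along $d_k=-\alpha\gamma_k^{-1}g_k$;
- **(C)** $p_k(t)=\alpha t$, the search along $d_k=-\alpha g_k$.

The directions in (B) and (C) are the two used in the proof of [1, Lemma 2]. That proof relies on the *exit inequality* $f(x_k)-f(x_{k+1})\ge-\sigma t_kg_k^Td_k$, which in our notation reads

$$f(x_k)-f(x_{k+1})\ge\sigma\,p_k(t_k)\,\|g_k\|^2. \tag{7}$$

Under rule (A), inequality (7) is just the test that ended the search. Under (B) and (C), the tested point is not $x_{k+1}$, and (7) is an additional assumption. It cannot be omitted.

**Proposition 1.** *Let $f(x)=x^2/2$ on $\mathbb R$, $x_0\ne0$ and $1<\alpha\le2(1-\sigma)$. Under rule (B) or (C), the iteration (4) gives $|x_k|\to\infty$.*

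**Proof.** By (5), $\gamma_k=1$ for all $k$, so $p_k(1)=\alpha$. For this $f$, the test (6) is equivalent to $p\le2(1-\sigma)$. Hence $t_k=1$ and $x_{k+1}=(1-2\alpha)x_k$, where $|1-2\alpha|>1$. $\square$

For the value $\sigma=10^{-4}$ used in [1], this covers every $\alpha\in(1,1.9998]$. Thus [1, Theorem 1] has to be read with (7) in force, as it is in its original proof.

## 3. Convergence of the HmodADS Method for Uniformly Convex Functions

By Taylor's formula, (2) and completion of the square, all $x,y\in\mathbb R^n$ satisfy

$$f(y)\ \ge\ f(x)+g(x)^T(y-x)+\frac m2\|y-x\|^2\ \ge\ f(x)-\frac{\|g(x)\|^2}{2m}. \tag{8}$$

The first inequality, with $x=x_0$, shows that the closed convex set $L_0=\{x: f(x)\le f(x_0)\}$ is bounded. So $f$ attains its minimum $f^*$ at a point $x^*$. Putting $x=x^*$ in the first inequality of (8), and $y=x^*$ in its outer terms, gives

$$\frac m2\|x-x^*\|^2\ \le\ f(x)-f^*\ \le\ \frac{\|g(x)\|^2}{2m}\qquad(x\in\mathbb R^n). \tag{9}$$

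In particular, $x^*$ is unique. Choose $M\ge1$ such that $\nabla^2f\preceq MI$ on the compact set

$$K=\{x-p\,g(x):\ x\in L_0,\ 0\le p\le1\}\supseteq L_0,$$

and put $\mu=\sigma\beta^2/M$.

**Lemma 1.** *Suppose that rule (A) is used, or that rule (B) or (C) is used and (7) holds at every iteration. Then each Backtracking search terminates, and*

$$f(x_k)-f(x_{k+1})\ge\mu\|g_k\|^2\quad\text{for all }k. \tag{10}$$

**Proof.** Assume inductively that $x_0,\dots,x_k\in L_0$, and let $g_k\neq0$. If $0<p\le1/M$, the segment from $x_k$ to $x_k-pg_k$ lies in $K$, so Taylor's formula gives

$$f(x_k-pg_k)\le f(x_k)-p\Big(1-\frac{Mp}2\Big)\|g_k\|^2\le f(x_k)-\sigma p\|g_k\|^2 .$$

Thus every length in $(0,1/M]$ is acceptable.

The first trial length exceeds $1/M$. Indeed, $p_k(1)\ge\alpha>1$ under (A) and (C). Under (B), $p_k(1)=\alpha/\gamma_k$, and $\gamma_k\le M$ because $\gamma_0=1$ and, for $k\ge1$, the point $\xi_{k-1}$ in (5) lies in $L_0$.

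The trial lengths decrease to zero and satisfy

$$p_k(\beta t)\ge\beta^2p_k(t).$$

Hence the first of them to enter $(0,1/M]$ exceeds $\beta^2/M$. The search stops there or earlier, so $p_k(t_k)>\beta^2/M$. Now (7) gives (10), and with it $x_{k+1}\in L_0$. $\square$

**Theorem 1.** *Let $f$ be twice continuously differentiable and satisfy (2), and let $x_0\in\mathbb R^n$ be arbitrary. Let $\{x_k\}$ be generated by (4) and (5), either under rule (A), or under rule (B) or (C) with (7) holding at every iteration. Put $q=1-2\sigma\beta^2m/M\in(0,1)$. Then, for all $k$,*

$$f(x_{k+1})-f^*\le q\,\big(f(x_k)-f^*\big), \tag{11}$$

$$\|x_k-x^*\|^2\le\frac2m\big(f(x_0)-f^*\big)\,q^k,\qquad \|g_k\|^2\le\frac1\mu\big(f(x_0)-f^*\big)\,q^k. \tag{12}$$

*In particular, $x_k\to x^*$ at least linearly and $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** We have $q\in(0,1)$ because $m\le M$ and $2\sigma\beta^2<1$. Put $e_k=f(x_k)-f^*\ge0$. By (10) and (9),

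$$e_k-e_{k+1}\ge\mu\|g_k\|^2\ge2m\mu\,e_k ,$$

which is (11). Therefore $e_k\le q^ke_0$. Since $\frac m2\|x_k-x^*\|^2\le e_k$ by (9) and $\mu\|g_k\|^2\le e_k$ by (10), the bounds (12) follow. $\square$

The convergence is Q-linear in the function values and R-linear in the iterates. This is also the sense of the argument in [1], which compares the decrease in one step with $f(x_k)-f^*$.

**Remark 1.** The global bound $\nabla^2f\preceq MI$ and the condition $M\ge\sqrt2$ used in [1] are not needed. Under rule (A), the proof uses only $\gamma_k>0$. The same rate therefore holds for any sequence of positive acceleration parameters.

**Remark 2.** One may also enforce the exit inequality of [1] directly, by accepting the first $t\in\{1,\beta,\beta^2,\dots\}$ with

$$f\big(x_k-s_k(t)g_k\big)\le f(x_k)-\sigma\alpha\gamma_k^{-1}t\,\|g_k\|^2 .$$

This is the Armijo-type curve search considered in [7]. The test is weaker than that of rule (A) and still keeps the iterates in $L_0$. So the proof of Lemma 1 again gives $s_k(t_k)>\beta^2/M$ and $\gamma_k\le M$. Since

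$$\alpha\gamma_k^{-1}t_k=\frac{s_k(t_k)}{1+\gamma_kt_k}\ge\frac{s_k(t_k)}{1+M},$$

inequality (10) holds with $\mu'=\mu/(1+M)$ in place of $\mu$. Hence (11) and (12) hold for this search as well, with $\mu'$ and $q=1-2m\mu'$, and with no additional assumption.

## 4. Convergence of the HmodADS Method for Strictly Convex Quadratics

Let

$$f(x)=\tfrac12x^TAx-b^Tx, \tag{13}$$

where $A$ is symmetric positive definite, with smallest eigenvalue $\lambda_1$ and largest eigenvalue $\lambda_n$.

**Corollary 1.** *For the function (13), under rule (A), or under rule (B) or (C) with (7) holding at every iteration, the estimates (11) and (12) hold with $x^*=A^{-1}b$ and*

$$q=1-\frac{2\sigma\beta^2\lambda_1}{\max\{1,\lambda_n\}} .$$

**Proof.** Apply Theorem 1 with $m=\lambda_1$ and $M=\max\{1,\lambda_n\}$. $\square$

In these cases, the conclusion $\|g_k\|\to0$ of [1, Theorem 2] holds without its restriction $\lambda_n<2\lambda_1/(1+\lambda_1)$. We make no claim about the componentwise estimate stated in that theorem.

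## 5. Conclusions

Linear convergence of HmodADS on twice continuously differentiable, uniformly convex functions follows from three facts:

1. Every length up to $1/M$ passes Armijo's test.
2. The trial lengths start above $1/M$ and cannot jump from there to below $\beta^2/M$.
3. The squared gradient norm dominates the optimality gap.

The one requirement on the line search is the exit inequality (7), on which the original proof also rests. It is automatic when Backtracking tests the actual step. With the two fixed directions it has to be assumed, and Proposition 1 shows that the theorem is false without it.

## References

1. Petrović, M.J.; Vučetić, A.; Jovanović Spasojević, T. Hybrid modified accelerated gradient method for optimization processes. *Mathematics* **2024**, *12*, 632.
2. Stanimirović, P.S.; Miladinović, M.B. Accelerated gradient descent methods with line search. *Numer. Algorithms* **2010**, *54*, 503–520.
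3. Petrović, M.J.; Stanimirović, P.S. Accelerated double direction method for solving unconstrained optimization problems. *Math. Probl. Eng.* **2014**, 965104.
4. Petrović, M.J. An accelerated double step size model in unconstrained optimization. *Appl. Math. Comput.* **2015**, *250*, 309–319.
5. Petrović, M.J.; Valjarević, D.; Ilić, D.; Valjarević, A.; Mladenović, J. An improved modification of accelerated double direction and double step-size optimization schemes. *Mathematics* **2022**, *10*, 259.
6. Khan, S.H. A Picard–Mann hybrid iterative process. *Fixed Point Theory Appl.* **2013**, 69.
7. Donnini, F.; Lapucci, M.; Mansueto, P. Efficient globalization of heavy-ball type methods for unconstrained optimization based on curve searches. arXiv:2505.19705, **2025**.
8. Armijo, L. Minimization of functions having Lipschitz continuous first partial derivatives. *Pac. J. Math.* **1966**, *16*, 1–3.
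9. Polyak, B.T. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.* **1963**, *3*, 864–878.
10. Boyd, S.; Vandenberghe, L. *Convex Optimization*; Cambridge University Press: Cambridge, UK, 2004.
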